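# HALF AN EXTRA DEGREE OF FREEDOM: EMPIRICAL LIKELIHOOD FOR A BOUNDED LATENT VARIABLE UNDER STABLE ERRORS OF ORDER ABOVE ONE

Claude

*Autonomous unpublished manuscript*

SUMMARY

We study likelihood confidence intervals in the errors-in-variables model that place the weights on the latent variable and use no bandwidth. The latent variable lies in a known bounded interval, and its distribution is an interior point of a bounded convex model in a suitable normed space. The error has a known symmetric stable law of order $\beta>1$, the normal law included. We show that the log likelihood ratio of every real linear functional, regular or not, is asymptotically dominated by the mixture $\frac12\chi_1^2+\frac12\chi_2^2$. This bound is the best possible over such models, and no universal bound exists for $\beta\le1$ or for double exponential errors. For normal errors the bound also holds for the ordinary nonparametric mixture likelihood on the interval, if the latent density is bounded away from zero. For the value of a density with a known local Hölder bound, the $\chi_1^2$ critical value suffices and the interval shrinks at the optimal rate.

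Keywords and phrases: Confidence interval; Deconvolution; Empirical likelihood; Kolmogorov width; Super smooth error.

AMS Classification: 62G15, 62G07, 62G20

## 1 Introduction

Suppose we want a confidence interval for the density $f_X(x)$ of a random variable $X$, or for another feature of its distribution. The empirical likelihood of Owen (1988) is attractive here because its critical value comes from a table and no variance has to be estimated. Chen (1996) applied it to kernel density estimators. Song (2011) carried Chen's method over to the errors-in-variables model, in which one observes a sample $Y_1,\dots,Y_n$ from

$$Y=X+u, \tag{1.1}$$

where $u$ is independent of $X$ and has a known distribution. The error is called ordinary smooth if its characteristic function $\phi_u$ decays like a power, and super smooth of order $\beta$ if it decays like $\exp(-|t|^\beta/\gamma)$; see Fan (1991).

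Song obtained $\chi_1^2$ limits in both cases by undersmoothing the deconvolution kernel estimator. For super smooth errors this is delicate. In his simulation with normal errors, the average length of the interval rises from 0.37 to 0.45 as $n$ goes from 50 to 200. Indeed, at the bandwidth used there the variance of the estimator tends to infinity; see van Es and Uh (2005). This raises the question whether a tabulated critical value can be kept when the bias is not drowned in noise.

We answer it for the likelihood of model (1.1) itself, when $X$ is bounded and $u$ is symmetric stable. If $\beta>1$, one critical value, 5.14 at the 95% level, is asymptotically valid for all real linear functionals at interior points of the convex models defined in Section 2. It cannot be lowered over this class of models. If $\beta\le1$, or if $u$ is double exponential, no critical value has this property. In this respect the smoother errors are the easier ones.

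The reason is geometric. For $\beta>1$, each width of the model, measured in units of sampling noise, is eventually negligible against the preceding one. So at any sample size all directions but one are either effectively unconstrained or invisible. The remaining direction costs at most half a degree of freedom.

The mixture likelihood goes back to Kiefer and Wolfowitz (1956), and Lindsay (1995) discusses likelihood inference based on it. Murphy and van der Vaart (1997) give chi-square limits for regular parameters of semiparametric models. Banerjee and Wellner (2001) obtain a different pivotal limit for the value of a monotone function. Zhang and Volgushev (2026) study the likelihood ratio for the whole mixing distribution. For general functionals, Donoho (1994) and Ignatiadis and Wager (2022) construct intervals that bound the worst-case bias explicitly. In Gaussian inverse problems with positivity constraints, the validity of the $\chi_1^2$ value for every linear functional was the Burrus conjecture (Rust and Burrus, 1972), disproved by Batlle et al. (2023). Our results give a corrected asymptotic form of that conjecture for deconvolution. The picture of a model with a hierarchy of widths is due to Transtrum, Machta and Sethna (2010).

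Section 2 defines the intervals and states the coverage results. Section 3 treats their length, Section 4 gives examples, and Section 5 contains the proofs. We write $\bar\chi_d^2$ for a variable whose law is the equal mixture of $\chi_d^2$ and $\chi_{d+1}^2$. This law is familiar from parametric boundary problems (Self and Liang, 1987).

## 2 Empirical Likelihood Confidence Interval

Let $X$ have distribution $G_0$ on a known interval $I=[-M,M]$, and let $q$ be the density of $u$. For a finite signed measure $G$ on $I$, put

$$p_G(y)=\int q(y-x)\,dG(x),\qquad L(G)=\prod_{i=1}^n\max\{p_G(Y_i),0\}.$$

Given a model $\mathcal G$ and a linear map $\theta$ with values in $\mathbb R^d$, the log likelihood ratio is

$$l(\tau)=2\log\frac{\sup\{L(G):G\in\mathcal G\}}{\sup\{L(G):G\in\mathcal G,\ \theta(G)=\tau\}}, \tag{2.1}$$

with $l(\tau)=\infty$ if no $G$ satisfies the constraint. For convex $\mathcal G$ and $d=1$, the set $\{\tau:l(\tau)\le t\}$ is an interval whose endpoints solve two convex programs.

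### 2.1 Super Smooth Case of Order $\beta>1$

We use the following assumptions.

(S1). $\phi_u(t)=\exp(-|t|^\beta/\gamma)$ with $\gamma>0$ and $1<\beta\le2$.

(S2). $\mathcal X$ is a normed space of finite signed measures on $I$. It contains a probability measure $\nu$ with infinite support, it is closed under multiplication by $x$, and $\|h\|_{TV}+\|xh\|\le C\|h\|$.

(S3). $\mathcal G$ is a bounded convex subset of $\mathcal X$ whose members have total mass one.

Here $\|h\|_{TV}=|h|(I)$. Condition (S2) holds for the space of all signed measures and for the $L^p$, Hölder and Sobolev spaces of densities. Define

$$B=\{h\in\mathcal X:h(I)=0,\ \|h\|\le1\},\qquad \mathcal G_\varepsilon=\{G\in\mathcal G:G\ge0,\ G+\varepsilon B\subset\mathcal G\}.$$

Any bounded convex class $\mathcal F$ of distributions lies in $\mathcal G_\varepsilon$ for the enlarged model $\mathcal G=\mathcal F+\varepsilon B$. This is why negative weights are allowed.

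**Theorem 1.** *Suppose (S1)-(S3) hold. For every $d\ge1$, $\varepsilon>0$ and $t>0$,*

$$\limsup_{n\to\infty}\ \sup_{G_0\in\mathcal G_\varepsilon}\ \sup_\theta\ P\{l(\theta(G_0))>t\}\le P(\bar\chi_d^2>t), \tag{2.2}$$

*where $\theta$ ranges over all linear maps from $\mathcal X$ to $\mathbb R^d$.*

Hence $\{\tau:l(\tau)\le\bar\chi_d^2(1-\alpha)\}$ has asymptotic coverage at least $1-\alpha$, whether $\theta$ is estimable at the root-$n$ rate or only at a logarithmic one.

The model of all distributions on $I$ has no interior point in total variation. It is covered by a separate result.

**Theorem 2.** *Let $u$ be normal and let $\mathcal G$ consist of all probability measures on $I$. Then (2.2) holds with $G_0$ ranging over the distributions that dominate $\varepsilon$ times Lebesgue measure on $I$, and $\theta$ over all linear maps from the signed measures to $\mathbb R^d$.*

For the density, fix $r,L_0,\varepsilon>0$ and a closed interval $U\subset I$ with $x$ in its interior. Let $\mathcal X$ consist of the signed measures on $I$ that have a density on $U$ with finite Hölder norm $\|\cdot\|_r$ of order $r$. Give it the norm $\max(\|\cdot\|_{TV},\|\cdot\|_r)$. Let $\mathcal F$ be the class of probability measures in $\mathcal X$ with $\|G\|_r\le L_0$, and take

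$$\mathcal G=\{G:G(I)=1,\ \|G\|_{TV}\le1+\varepsilon,\ \|G\|_r\le L_0+\varepsilon\}. \tag{2.3}$$

Then $\mathcal F\subset\mathcal G_\varepsilon$. Let $\theta(G)$ be the density of $G$ at $x$.

**Theorem 3.** *Suppose (S1) holds and $\mathcal G$ is given by (2.3). For every $t>0$,*

$$\limsup_{n\to\infty}\sup_{G_0\in\mathcal F}P\{l(f_X(x))>t\}\le P(\chi_1^2>t).$$

So the usual critical value is valid for $f_X(x)$ without undersmoothing. The interval can be conservative, and exact coverage is not claimed.

### 2.2 Sharpness, and the Cauchy and Ordinary Smooth Cases

Neither the bound in Theorem 1 nor the restriction $\beta>1$ can be improved.

**Theorem 4.** *Fix $d\ge1$, $t>0$ and $\eta>0$, and let $G_0$ be uniform on $I$. In each case below there are a model $\mathcal G$ of probability densities satisfying (S2) and (S3), an $\varepsilon>0$ with $G_0\in\mathcal G_\varepsilon$, and a continuous linear $\theta$ with values in $\mathbb R^d$, none depending on $n$, with the stated property.*

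*(a) If (S1) holds, then $\limsup_nP\{l(\theta(G_0))>t\}\ge P(\bar\chi_d^2>t)-\eta$.*

*(b) If $u$ is symmetric stable of order $\beta\le1$, or double exponential, then $\limsup_nP\{l(\theta(G_0))>t\}\ge1-\eta$.*

Among symmetric stable errors, a critical value valid for all these models and functionals therefore exists if and only if $\beta>1$. The models in Theorem 4 are specially constructed, and a particular model may admit a smaller value.

## 3 Length of the Confidence Interval

For $d=1$ the benchmark is a modulus of continuity, as in Donoho (1994):

$$m_n=\sup\Big\{|\theta(h)|:h\in B,\ \int p_h^2/p_{G_0}\le1/n\Big\}.$$

We consider functionals with $0<m_n<\infty$.

**Theorem 5.** *Suppose (S1)-(S3) hold, and fix $t>0$, $\varepsilon>0$ and $\alpha<1/2$.*

*(a) The length of $\{\tau:l(\tau)\le t\}$ is $O_p(m_n)$, uniformly in $G_0\in\mathcal G_\varepsilon$ and $\theta$.*

*(b) Suppose $\mathcal G$ consists of probability measures. Consider any interval with asymptotic coverage at least $1-\alpha$ uniformly on $\mathcal G_{\varepsilon/2}$. Under each $G_0\in\mathcal G_\varepsilon$, its length is at least $cm_n$, for some $c>0$, with probability bounded away from zero.*

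*(c) In the setting of Theorem 3, $m_n\asymp(\log\log n/\log n)^r$. The conclusion of (b) holds for intervals with uniform asymptotic coverage $1-\alpha$ on $\mathcal F$, at each $G_0\in\mathcal F$ with $f_X(x)>0$ and $\|G_0\|_r<L_0$.*

The rate in (c) is faster than the rate $(\log n)^{-r/\beta}$ of Fan (1991) because $X$ is bounded. Gains of this kind were found by Meister (2007).

## 4 Examples

**Example 1 (No smoothness).** Take $\mathcal G=\{G:G(I)=1,\ \|G\|_{TV}\le1+\varepsilon\}$. Under (S1), the value 5.14 gives asymptotic 95% coverage for $E\psi(X)$. This is uniform over all distributions on $I$, discrete or not, and all bounded measurable $\psi$.

**Example 2 (Ratios).** A posterior mean or posterior probability has the form $\theta_1(G)/\theta_2(G)$ with $\theta_1,\theta_2$ linear. Test the value $\tau$ through the constraint $(\theta_1-\tau\theta_2)(G)=0$. Since Theorems 1 and 2 are uniform in the functional, the same critical value applies.

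**Example 3 (Normal mixture densities).** Let $u$ be normal, and let $X$ be the sum of a variable $X'\in I$ and an independent normal variable of known variance. Kim and Sen (2026) study models of this type. Then $f_X(x)$ is a linear functional of the law of $X'$, and Example 1 applies to it. This includes the standard normal $X$ of Song's second simulation.

All these statements are asymptotic. The effective number of parameters grows slowly with $n$, and we make no claim about accuracy in small samples.

## 5 Proofs of Main Results

To obtain uniformity we let $G_0$ and $\theta$ depend on $n$ and pass to subsequences when convenient. Constants $c,C$ do not depend on $n$, $G_0$ or $\theta$. Write $p_0=p_{G_0}$, let $P_0$ be the corresponding law, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_0$ refer to $L^2(P_0)$.

For $\beta=2$ we rescale so that $u$ is standard normal. For $0<\beta<2$ we use the classical estimates (see Zolotarev, 1986)

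$$q(y)\asymp(1+|y|)^{-1-\beta},\qquad|q^{(m)}(y)|\le C_m(1+|y|)^{-1-\beta-m}. \tag{5.1}$$

They give $p_0\asymp q$. The function $F_m(y)=\sup_{x\in I}|q^{(m)}(y-x)|/p_0(y)$ is bounded if $\beta<2$, and is at most $C_me^{C|y|}$ if $\beta=2$.

Represent $u$ as $m^{-1/\beta}(u_1+\dots+u_m)$ with independent copies $u_i$. Then $(q^{(m)}/q)(u)=m^{m/\beta}E[\prod_i(q'/q)(u_i)\mid u]$. Its $L^4$ norm is at most $C^mm^{m/\beta}$, so the Cauchy-Schwarz inequality gives

$$\sup_{x\in I}\|q^{(m)}(\cdot-x)/p_0\|_0\le C^mm^{m/\beta}\qquad(m\ge1). \tag{5.2}$$

For $h$ of mass zero, put $Ah=p_h/p_0$ and $A_n=\sqrt nA$. Let $Z(g)=n^{-1/2}\sum_ig(Y_i)$ and

$$\Lambda(h)=2\log\frac{L(G_0+h)}{L(G_0)},\qquad Q(h)=2Z(A_nh)-\|A_nh\|_0^2.$$

**Lemma 5.1.** *Let $u$ be symmetric stable of any order and let (S2) hold, or let $u$ be double exponential and $\mathcal X$ the Sobolev space $H^{400}(I)$. Fix $C_0$ and $t$.*

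*(a) Uniformly over convex $\mathcal C$ with $0\in\mathcal C\subset C_0B$, $\sup_{\mathcal C}\Lambda=\sup_{\mathcal C}Q+o_p(1)$. Also $\Lambda(h)=Q(h)+o_p(1)$ uniformly over $h\in C_0B$ with $\Lambda(h)\ge-t$.*

*(b) If $h_n\in C_0B$ and $\|A_nh_n\|_0\to\sigma<\infty$, then $Z(A_nh_n)$ is asymptotically normal with mean zero and variance $\sigma^2$.*

*Proof.* Let $\mathcal Y=\mathbb R$, except in the normal case. There take $\mathcal Y=\{|y|\le C\sqrt{\log n}\}$, with $C$ so large that $\int_{\mathcal Y^c}(1+F_0^2)dP_0\le n^{-3}$. With probability tending to one all $Y_i$ lie in $\mathcal Y$. Truncation to $\mathcal Y$ changes the first two moments of $Ah$ by $O(n^{-3})$.

Put $r_n=n^{1/50}$ and $\mathcal A=\{Ah:h\in C_0B,\ \|A_nh\|_0\le r_n\}$. We claim that for large $n$

$$\sup_{\mathcal Y}|g|\le n^{-1/8}\qquad(g\in\mathcal A). \tag{5.3}$$

If $\beta<2$, then (5.1) and $h(I)=0$ give $|g(y)|\le C/(1+|y|)$ and $|g'|\le C$. So if $|g(y)|=s$, then $|g|\ge s/2$ on an interval of length $cs$ on which $p_0\ge cs^3$. Hence $s^6\le C\|g\|_0^2$, which gives (5.3). For double exponential errors, $g$ is Lipschitz and constant on each half-line outside $I$, so $s^3\le C\|g\|_0^2$.

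In the normal case consider $\Gamma(y)=g(y)p_0(y)/q(y)=\int e^{xy-x^2/2}dh(x)$. Its norm in $L^2[-1,1]$ is $O(n^{-2/5})$. Its Taylor polynomial of degree $m=\lfloor2\log n/(5\log\log n)\rfloor$ has error at most $n^{-2/5+o(1)}$ on $[-1,1]$ and $n^{-1/5+o(1)}$ on $\mathcal Y$. A polynomial of degree $m$ is bounded on $\mathcal Y$ by $(C\sqrt{\log n})^m=n^{1/5+o(1)}$ times its $L^2[-1,1]$ norm. Since $q/p_0\le n^{o(1)}$ on $\mathcal Y$, (5.3) follows.

Next, $\mathcal A$ has an $n^{-3}$-net in the supremum norm on $\mathcal Y$ with at most $\exp(n^{1/100})$ elements. For stable errors, cut $I$ into $\lceil n^{1/200}\rceil$ equal cells, and replace $x\mapsto q(y-x)/p_0(y)$ on each cell by its Taylor polynomial of degree 999. Since $F_m\le n$ on $\mathcal Y$ for $m\le1000$, this changes $g$ by $O(n^{-4})$. What remains is a combination, with bounded coefficients, of $O(n^{1/200})$ functions bounded by $n$, and we round the coefficients. For double exponential errors, use the entropy bound $O(\eta^{-1/399})$ at precision $\eta$ for bounded sets in $C^{399}(I)$.

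Bernstein's inequality and a union bound now give, uniformly on $\mathcal A$,

$$\sum_ig(Y_i)=O_p(r_nn^{1/200})=o_p(r_n^2),\qquad\sum_ig(Y_i)^2-n\|g\|_0^2=O_p(r_nn^{1/200-1/8})=o_p(1).$$

Also $\sum_i|g(Y_i)|^3=O_p(n^{-1/8}r_n^2)=o_p(1)$. Thus $\Lambda=Q+o_p(1)$ where $\|A_nh\|_0\le r_n$. With probability tending to one, both functions are below $-r_n^2/2$ where $\|A_nh\|_0=r_n$. They are concave and vanish at zero, so they stay below this level further out. This proves (a). Part (b) follows from (5.3) and Lindeberg's theorem. □

For $T\in L^2(P_0)$ put

$$\psi_T(x)=ET(x+u),\qquad N(T)=\sup_{h\in B}\langle T,Ah\rangle=\sup_{h\in B}\int\psi_T\,dh.$$

The Kolmogorov widths of $AB$ are

$$d_j=\inf_{\dim E\le j}\ \sup_{h\in B}\operatorname{dist}(Ah,E)=\inf_{\operatorname{codim}V\le j}\ \sup_{T\in V,\ \|T\|_0\le1}N(T),$$

where $V$ is a closed subspace.

Cut $I$ into $D$ equal cells with centres $x_i$, and let $\mathcal L_D$ be the span of the functions $q(\cdot-x_i)/p_0-1$. Moving the mass of each cell to its centre gives, for $h\in B$,

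$$Ah=g+\rho,\qquad g\in\mathcal L_D,\quad|\rho|\le CF_1/D. \tag{5.4}$$

So $d_j\le C/j$. Also $\inf_{G_0}d_j>0$ for each $j$, because $\|Ah\|_0\ge\int|p_h|$, convolution with $q$ is injective, and $\mathcal X$ has infinite dimension.

**Lemma 5.2.** *Under (S1) and (S2), $\sup_{G_0}d_{j+1}/d_j\to0$ as $j\to\infty$.*

*Proof.* We construct a linear operator $R$ on $L^2(P_0)$, bounded uniformly in $G_0$, such that

$$\psi_{RT}(x)=\frac{\psi_T(x)-\psi_T(0)}x\quad\text{on }I, \tag{5.5}$$

$$\kappa(s):=\sup_{G_0}\sup\{\|RT\|_0:\|T\|_0\le1,\ N(T)\le s\}\to0\quad\text{as }s\to0. \tag{5.6}$$

These properties imply the lemma. Choose $V$ of codimension at most $j$ on which $N\le2d_j\|\cdot\|_0$. The space $V'=\{T:RT\in V,\ \int\psi_{RT}\,d\nu=0\}$ has codimension at most $j+1$. For $T\in V'$ and $h\in B$, (5.5) gives

$$\int\psi_T\,dh=\int\psi_{RT}\,d\tilde h,\qquad\tilde h=xh-\Big(\int x\,dh\Big)\nu\in CB.$$

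Hence $N(T)\le Cd_j\|RT\|_0$. For $\|T\|_0\le1$ this first gives $N(T)\le Cd_j$, and then $N(T)\le Cd_j\kappa(Cd_j)$. So $d_{j+1}/d_j\le C\kappa(C/j)$.

We shall use the fact that an entire function $\psi$ with $\int\psi\,dh=0$ for all $h\in B$ is constant. Indeed, $\psi-\int\psi\,d\nu$ is then orthogonal to all polynomials in $L^2(\nu)$, so it vanishes on the infinite support of $\nu$.

*Normal errors.* Let $W(z)=\pi^{-1}\int e^{-|z-x|^2}dG_0(x)$, a probability density on $\mathbb C$. If $T(x+\cdot)=\sum a_k\mathrm{He}_k$ in Hermite polynomials, then $\psi_T(x+z)=\sum a_kz^k$. Averaging the isometry of Bargmann (1961) over $x$ gives, for polynomials $T$,

$$\|T\|_0^2=\int_{\mathbb C}|\psi_T|^2W. \tag{5.7}$$

The density $W$ is bounded below on discs, uniformly in $G_0$. Thus $\sup_{|z|\le\rho}|\psi_T|\le C_\rho\|T\|_0$. Define $R$ on polynomials by (5.5). Splitting the integral at $|z|=\rho$ gives

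$$\|RT\|_0\le\sup_{|z|\le\rho}\Big|\frac{\psi_T(z)-\psi_T(0)}z\Big|+\frac C\rho\|T\|_0. \tag{5.8}$$

Polynomials are dense in $L^2(P_0)$. So $R$ extends boundedly, every $\psi_T$ is entire, and these relations persist.

Suppose $\|T_i\|_0\le1$ and $N(T_i)\to0$, with $G_0$ allowed to vary. By Montel's theorem, a subsequence of $\psi_{T_i}$ converges locally uniformly, and the limit is constant. Along it, (5.8) gives $\limsup\|RT_i\|_0\le C/\rho$ for every $\rho$. This proves (5.6).

*Errors with $1<\beta<2$.* We may work with the equivalent norm of $L^2(q)$, denoted $\|\cdot\|_q$. We borrow a semigroup representation from Stein's method; see Xu (2019). For $0\le s<1$ and smooth compactly supported $T$, put

$$b_s=(1-s^\beta)^{1/\beta},\qquad P_sT(y)=ET(sy+b_su),\qquad D_sT(y)=ET'(sy+b_su).$$

If $u'$ is an independent copy of $u$, then $su'+b_su$ has the law of $u$. Therefore $P_s$ is a contraction and $\psi_{D_sT}(x)=\psi_T'(sx)$. Integration by parts gives $\|D_s\|\le C/b_s$. Since $\beta>1$, the integral $R=\int_0^1D_s\,ds$ defines a bounded operator, and it satisfies (5.5).

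The operator $R$ is the norm limit of $R_a=\int_0^aD_s\,ds$ as $a\uparrow1$. Two integrations by parts give $\|(R_aT)'\|_q\le C_a\|T\|_q$. Moreover,

$$yD_sT(y)=\frac{d}{ds}P_sT(y)+\frac{b_s'}{b_s}E\Big[T(sy+b_su)\Big(1+\frac{uq'(u)}{q(u)}\Big)\Big].$$

Integrating over $[0,a]$ and using (5.1) gives $\|yR_aT\|_q\le C_a\|T\|_q$. By Rellich's theorem $R_a$ is compact, and hence so is $R$.

Compose $R$ with the projection onto the orthogonal complement of $\{S:\psi_S=0\text{ on }I\}$. This preserves (5.5) and ensures that $RT=0$ whenever $\psi_T$ is constant on $I$.

Now let $T_i$ be bounded with $N(T_i)\to0$, and let $T$ be the weak limit of a subsequence. Then $N(T)=0$. By (5.2), $\psi_T$ agrees on $I$ with an entire function, so it is constant there. Compactness gives $RT_i\to RT=0$ along the subsequence, which proves (5.6). □

The next lemma is needed only for Theorem 2. For a second ball $B'$, define $N'$ and $d_j'$ as above.

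**Lemma 5.3.** *Let $u$ be normal and let $B$ be the mass-zero unit ball for total variation. Let $B'$ consist of the mass-zero measures with density bounded by one in absolute value. Then $d_j'\ge cd_j$ for all large $j$, uniformly in $G_0$.*

*Proof.* Let $\mathcal E$ be the closure of the complex polynomials in $L^2(W)$, with norm $\|\cdot\|_W$. It consists of entire functions. By (5.7), those that are real on $\mathbb R$ are exactly the $\psi_T$. As in (5.8), dividing out a zero preserves $\mathcal E$. Note that $\log W(z)=-|z|^2+O(1+|z|)$.

Let $k$ be large and let $\tau_k$ be the monic Chebyshev polynomial of $I$ of degree $k$. Then $|\tau_k|\le2(M/2)^k$ on $I$. Its zeros are symmetric, so $|\tau_k(z)|\asymp|z|^k$ for $|z|\ge\sqrt k/4$. With $\lambda=(e/k)^{k/2}$, it follows that $\|\tau_k\|_W\le e^{C\sqrt k}/\lambda$.

Let $\rho$ be entire with $\tau_k\rho\in\mathcal E$ and $\|\tau_k\rho\|_W\le1$. Apply the mean value inequality on unit discs centred on $|z|=\sqrt k$, and then the maximum principle. This gives

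$$|\rho|\le e^{C\sqrt k}\lambda\ \text{ for }|z|\le\sqrt k,\qquad|\tau_k\rho|\le2^{-k}\ \text{ for }|z|\le\sqrt k/4. \tag{5.9}$$

Choose such a $\rho$ and $x_0\in I$ to maximize $|\rho(x_0)|$, and call the maximum $\mu$. Then $\mu\ge e^{-C\sqrt k}\lambda$. The maximizer is a multiple of a reproducing kernel and can be taken real on $\mathbb R$.

The maximizer has no zero $w$ with $|w|\le\sqrt k/20$. Otherwise multiply it by $(x_0-w)/(z-w)$. This keeps its value at $x_0$ and at least halves its modulus for $|z|\ge\sqrt k/4$. By (5.9) and the maximum principle, the new squared norm is at most $1/4+4^{-k}$, a contradiction.

Thus $\log(e^{C\sqrt k}\lambda/|\rho|)$ is nonnegative and harmonic on $|z|<\sqrt k/20$, and it is $O(\sqrt k)$ at $x_0$. By Harnack's inequality it varies by $O(1)$ over $I$. Hence $|\rho|\ge c\mu$ on $I$.

Put $s=(M/2)^k\mu$. The functions $\psi_T$ that take a common value at the $k$ zeros of $\tau_k$ form a space of codimension at most $k-1$. Subtracting that value and using the definition of $\mu$ gives $N(T)\le Cs\|T\|_0$ on this space. So $d_{k-1}\le Cs$.

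Conversely, let $P$ be a real polynomial of degree at most $k$. Its coefficients in the Chebyshev polynomials of the second kind on $I$ are at most $C\int_I|P|$. Therefore

$$|P(z)|\le C(2/M)^k|\tau_k(z)|\int_I|P|\qquad(|z|\ge\sqrt k/4).$$

Partial fractions show that $P\rho\in\mathcal E$. By (5.9) and the maximum principle,

$$\|P\rho\|_W\le C(2/M)^k\int_I|P|\le\frac Cs\int_I|P\rho|.$$

If $\int_I\psi_T=0$, then $N'(T)\ge\frac12\int_I|\psi_T|$. The functions $P\rho$ with integral zero thus give a space of dimension at least $k$ on which $N'\ge cs\|\cdot\|_0$. Hence $d_{k-1}'\ge cs$. □

From now on $B'=B$, except in the proof of Theorem 2, where $B$ and $B'$ are as in Lemma 5.3. In both cases $B'\subset CB$. Let $\|\cdot\|'$ be the norm with unit ball $B'$.

**Lemma 5.4.** *Suppose (S1) and (S2) hold. Every subsequence has a further subsequence along which there are a space $E$ of continuous mean-zero functions with finite dimension tending to infinity, a continuous mean-zero unit vector $e\perp E$, and a linear map $J:E\to\operatorname{span}B'$, all nonrandom, with the following properties. Let $\tilde A$ be $A_n$ followed by projection onto $E\oplus\mathbb Re$. Define $\xi\in E$ by $Z(g)=\langle\xi,g\rangle$ for $g\in E$.*

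*(i) $\sup_B\|A_nh-\tilde Ah\|_0\to0$ and $\sup_B|Z(A_nh-\tilde Ah)|=o_p(1)$.*

*(ii) $\tilde AJg=g$ on $E$, $\sup_{\|g\|_0\le1}\|Jg\|'\to0$, and $\|J\xi\|'=o_p(1)$.*

*(iii) $\sup_B|\langle A_nh,e\rangle|\to\delta<\infty$. If $\delta>0$, then $e=\tilde Ah$ for some $h$ with $\|h\|'=O(1)$.*

*Proof.* Put $\delta_j=\sqrt nd_j$ and let $k$ be the first index with $\delta_k\le1$. Then $k\to\infty$. Along a subsequence, either $\delta_{k-1}\to\infty$, or $\delta_{k-1}$ is bounded and we lower $k$ by one. In both cases Lemma 5.2 gives

$$\delta_{k-1}\to\infty,\qquad\delta_k=O(1),\qquad\sum_{j>k}\delta_j\to0.$$

Take $D\ge n^2$ so large that $A_nB$ lies within $\delta_{k+1}/2$ of $\mathcal L_D$. Then $\dim\mathcal L_D>k$. Starting from $\mathcal L_D$, define spaces $E_j$ of dimension $j$ downwards. Let $e_j$ minimize $\sqrt nN$ on the unit sphere of $E_{j+1}$, call the minimum $w_j$, and let $E_j$ be the orthogonal complement of $e_j$ in $E_{j+1}$. Every subspace of codimension $j$ meets that sphere, so $w_j\le\delta_j$. Put $E=E_k$ and $e=e_k$.

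The first assertion of (i) is now immediate. In the second, the directions $e_j$ with $j>k$ contribute at most $\sum_{j>k}\delta_j|Z(e_j)|=o_p(1)$. The component of $A_nh$ orthogonal to $\mathcal L_D$ is $\sqrt n\rho$ minus its projection onto $\mathcal L_D$, with $\rho$ from (5.4). These two terms contribute $O_p(n/D)$ and $O_p(\sqrt{n/D})$, uniformly in $h$. This proves (i).

Let $j\le k$ and let $T\in E_{j+1}$ be a unit vector. Approximating $A_nB'$ by the orthogonal complement of $T$ in $E_{j+1}$ gives

$$\sqrt nd_j'\le\sqrt nN'(T)+C\sum_{i>j}\delta_i.$$

By Lemmas 5.2 and 5.3, $\sqrt nN'(T)\ge c\delta_j$ for $j_0\le j\le k$, with $j_0$ fixed. Let $\Pi_j$ be the projection onto $E_j$. The symmetric convex set $\Pi_{j+1}A_nB'$ therefore contains a ball of radius $c\delta_j$ about zero in $E_{j+1}$. Taking $j=k$, and a subsequence along which $w_k$ converges, gives (iii).

For $j_0\le j<k$, choose $h$ with $\Pi_{j+1}A_nh=e_j$ and $\|h\|'\le C/\delta_j$. If $\Pi_iA_nh=e_j$, then $\Pi_{i+1}A_nh=e_j+ae_i$ with $|a|\le C\delta_i\|h\|'$. The ball just found lets us remove $ae_i$, at the cost of multiplying $\|h\|'$ by a constant. Doing so for $i=j+1,\dots,k$ yields an element $Je_j$ with

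$$\tilde AJe_j=e_j,\qquad\|Je_j\|'\le C^{k-j+1}/\delta_j.$$

For $j<j_0$, start in $E_{j_0+1}$. If $j_0$ is large enough, Lemma 5.2 gives $\sum_{j<k}\|Je_j\|'\le C/\delta_{k-1}\to0$. Since $E|Z(e_j)|\le1$, (ii) follows. □

**Lemma 5.5.** *Let $b>0$. Let $S\subset\mathbb R^2$ be the segment from the origin to $(w,b)$ with $w\ge0$, or the half-line $[0,\infty)\times\{0\}$. Put $H(z)=\operatorname{dist}^2(z,S)-(z_2-b)_+^2$. If $z$ is standard bivariate normal, then, given $z_2>0$, $H(z)$ is stochastically smaller than $\bar\chi_1^2$.*

*Proof.* Fix $c>0$. The set $\{H\le c^2\}$ contains the upper half-disc of radius $c$. We show that on each upper half-circle of radius $\rho>c$ it contains an arc of angle at least $\varphi=\arcsin(c/\rho)$.

If $S$ reaches the circle, take the arc of angle $\varphi$ that starts on $S$ and runs counterclockwise. Its points are within $c$ of $S$.

Otherwise $\rho^2>w^2+b^2$. If $w\ge c$, take the arc $w-c\le z_1\le w$. On it $z_2>b$, so $H\le(z_1-w)^2\le c^2$. Its angle is at least $\varphi$ by convexity of $\arcsin$ on $[0,1]$. If $w<c$, take the arc $0\le z_1\le c$ and compare $z$ with the point of $S$ at height $\min(z_2,b)$. Both first coordinates lie in $[0,c]$, so $H\le c^2$.

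The set $\{z_2>0,\ z_2^2+\min(z_1,0)^2\le c^2\}$ consists of the half-disc and arcs of angle exactly $\varphi$. Its conditional probability is $P(\bar\chi_1^2\le c^2)$. Rotation invariance completes the proof. □

**Proof of Theorems 1 and 2:** Put $\mathcal H=\mathcal G-G_0$ and $\mathcal N=\mathcal H\cap\ker\theta$. Then $\varepsilon B'\subset\mathcal H\subset CB$. Work along a subsequence from Lemma 5.4. Put $\zeta=Z(e)$ and

$$\Delta(\mathcal C)=\inf_{h\in\mathcal C}\|\xi+\zeta e-\tilde Ah\|_0.$$

By Lemma 5.4(i), $Q(h)=\|\xi+\zeta e\|_0^2-\|\xi+\zeta e-\tilde Ah\|_0^2+o_p(1)$ uniformly on $\mathcal H$. So Lemma 5.1 gives

$$l(\theta(G_0))=\Delta(\mathcal N)^2-\Delta(\mathcal H)^2+o_p(1). \tag{5.10}$$

The interval $\{s:se\in\tilde A\mathcal H\}$ is bounded, and we may assume that its endpoints converge to $a\le0\le b$. By Lemma 5.4(iii), $a=b=0$ if $\delta=0$, and $a<0<b$ if $\delta>0$.

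With probability tending to one $J\xi\in\mathcal H$, so $\Delta(\mathcal H)\le|\zeta|$. Take any $h\in\mathcal H$ with $\|\xi+\zeta e-\tilde Ah\|_0\le|\zeta|+1$, and write $\tilde Ah=g+se$ with $g\in E$. Then $\|Jg\|'=o_p(1)$ uniformly in such $h$. By convexity,

$$\frac{h-Jg}{1+\|Jg\|'/\varepsilon}\in\mathcal H.$$

Hence $s$ is within $o_p(1)$ of $[a,b]$, and

$$\Delta(\mathcal H)\ge\operatorname{dist}(\zeta,[a,b])-o_p(1). \tag{5.11}$$

Choose a $d$-dimensional space $V\subset E$ such that $\theta J$ vanishes on its orthogonal complement in $E$. Write $\xi=\xi_V+\xi_0$ accordingly, and identify $V$ isometrically with $\mathbb R^d$. By Lemmas 5.1(b) and 5.4, $\xi_V$ is asymptotically standard normal. If $\delta>0$, so is $(\xi_V,\zeta)$.

Choose $h_+\in\mathcal H$ with $\tilde Ah_+=b_ne$ and $b_n\to b$. The linear map $(\lambda,v)\mapsto\theta(\lambda h_++Jv)$ from $\mathbb R\times V$ to $\mathbb R^d$ has a unit vector $(\lambda_n,v_n)$ with $\lambda_n\ge0$ in its kernel. We may assume that this vector converges to $(\lambda,v)$. For fixed $s\ge0$ with $s\lambda<1$, convexity and Lemma 5.4(ii) show that

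$$s(\lambda_nh_++Jv_n)+J\xi_0\in\mathcal N$$

with probability tending to one. The image of this element under $\tilde A$ is $\xi_0+sv_n+s\lambda_nb_ne$.

Let $S_+=\{s(v,\lambda b):s\ge0,\ s\lambda\le1\}$. This is a segment from the origin to height $b$, or a horizontal half-line. Define $S_-$ in the same way from $a$. Using finitely many values of $s$ and the tightness of $(\xi_V,\zeta)$, we obtain from (5.10) and (5.11)

$$l(\theta(G_0))\le\operatorname{dist}^2((\xi_V,\zeta),S_+\cup S_-)-\operatorname{dist}^2(\zeta,[a,b])+o_p(1).$$

If $\delta=0$, the right side is at most $|\xi_V|^2+o_p(1)$, and we are done. If $\delta>0$, pass to the normal limit. Given $\zeta>0$, apply Lemma 5.5 in a plane containing $S_+$ and the last axis. The other coordinates add an independent $\chi_{d-1}^2$, so the limit is dominated by $\bar\chi_d^2$. Given $\zeta<0$, use $S_-$. The law of $\bar\chi_d^2$ is continuous, so (2.2) follows. □

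**Lemma 5.6.** *In the setting of Theorem 3, put $\omega_n=(\log\log n/\log n)^r$. If $h\in B$ and $\|Ah\|_0\le n^{-1/4}$, then $|\theta(h)|\le C\omega_n$. Given a neighborhood of $x$, for large $n$ there is $h_*\in B$ supported in it with $\|A_nh_*\|_0\le1$ and $\theta(h_*)\ge c\omega_n$.*

*Proof.* Since $\int|p_h|\le\|Ah\|_0$, the Fourier transform of $h$ is $O(n^{-1/4})$ on $[-1,1]$. Let $m=\lfloor\log n/(8\log\log n)\rfloor$, so that $(2m)!\le n^{1/4}$. The Taylor polynomial of degree $2m$ of the transform is at most $C^m/(2m)!$ on $[-1,1]$. Its coefficients obey a bound of the same form. Hence the moments of $h$ up to order $m$ are at most $C^m/m!$.

Transfer $h$ to an even measure on the circle by the substitution $M\cos\varphi$. Its Fourier coefficients up to order $m$ are at most $C^m/m!$. Near $\varphi_0=\arccos(x/M)$ it has a density with bounded Hölder norm, whose value at $\varphi_0$ is a fixed nonzero multiple of $\theta(h)$.

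Convolve this measure with $(2\pi)^{-1}\sum_j\chi(j/m)e^{ij\varphi}$, where $\chi$ is smooth, supported in $[-1,1]$ and equal to one near zero. This kernel is the periodization of a rescaled Schwartz function with integral one and vanishing higher moments. So the result at $\varphi_0$ differs from the density there by $O(m^{-r})$. The result is also $O(C^m/m!)$. This proves the first claim.

For even $m$, let $f_m$ have Fourier transform proportional to $t^m\{\sin(t/2m)/(t/2m)\}^{2m}$, with $f_m(0)=1$. It is a derivative of a B-spline. It is supported in $[-1,1]$, and its moments of order below $m$ vanish.

In the variable $s=t/2m$, the transform is proportional to $(\sin^2s/s)^m\ge0$. The integral of this function is at least $2^{-m-1}$, while its integral against $|s|^r$ over $|s|>4$ is $O(4^{-m})$. Fourier inversion gives $\|f_m\|_r\le Cm^r$.

Let $h_*$ have density $cm^{-r}f_m((\cdot-x)/\rho)$, with small fixed $\rho$ and $c$. Taylor's formula and (5.2) give $\|Ah_*\|_0\le C^mm^{-(1-1/\beta)m}$. This is at most $n^{-1/2}$ when $m$ is a large multiple of $\log n/\log\log n$. □

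**Proof of Theorem 3:** Continue the proof of Theorem 1 with $d=1$, and let $g$ be a unit vector spanning $V$. Put $\eta_n=\max(\|Jg\|,n^{-1/5})$, which tends to zero. Lemma 5.6 applied to $Jg/\eta_n$ gives $\theta(Jg)=o(\omega_n)$. Therefore

$$h=J\xi-\langle\xi,g\rangle\frac{\theta(Jg)}{\theta(h_*)}h_*$$

satisfies $\theta(h)=0$, $\|h\|=o_p(1)$ and $\|\tilde Ah-\xi\|_0=o_p(1)$. By (5.10) and (5.11),

$$l(f_X(x))\le\zeta^2-\operatorname{dist}^2(\zeta,[a,b])+o_p(1).$$

If $\delta=0$, the right side is $o_p(1)$. If $\delta>0$, then $\zeta$ is asymptotically standard normal. □

**Proof of Theorem 4:** Take $\mathcal X=H^{400}(I)$, with its norm scaled so that $G_0+2B$ consists of probability densities. On the mass-zero subspace, $A$ is compact and injective. Write its singular value decomposition as $Ah_j=\sigma_jg_j$, with $\sigma_1\ge\sigma_2\ge\dots>0$.

Call $m$ admissible if, for some $\Gamma$, $\sigma_{k+1}\le\Gamma\sigma_{k+m}$ for infinitely many $k$. Clearly $m=1$ is admissible.

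In case (b) every $m$ is admissible. To see this, let $f$ be the derivative of a smooth nonnegative bump supported in $(0,1/10)$. Put $\Delta=2M/j$ and consider the densities $h=\sum_{l=0}^{j-1}a_lf((\cdot+M)/\Delta-l)$. Then $\|h\|\le Cj^{400}|a|$. The Fourier transform of $f$ has no zero on $[1,1+2\pi]$, and $|\phi_u(t)|\ge ce^{-C|t|}$. Parseval's identity on $1\le\Delta t\le1+2\pi$ and the boundedness of $p_0$ give $\|Ah\|_0\ge e^{-Cj}|a|$. Hence $\sigma_j\ge e^{-Cj}$, which is incompatible with $\sigma_{k+1}/\sigma_{k+m}\to\infty$.

Fix an admissible $m$ and $K>1$. We choose indices

$$d\le k_1<k_1+m<j_1<k_2<k_2+m<j_2<\cdots,\qquad\sigma_{k_i+1}\le\Gamma\sigma_{k_i+m}.$$

Call $\{k_i+1,\dots,k_i+m\}$ block $i$. Let $\mathcal J_i$ consist of $1,\dots,d$, the blocks before block $i$, and the $j_l$ with $l<i$. Let $\mathcal J=\bigcup_i\mathcal J_i$. Put $n_0=1$ and

$$n_i=\lceil K^2/\sigma_{k_i+m}^2\rceil,\qquad s_i^2=\sigma_1^{-2}+\sum_{l<i}c_l^2\sigma_{j_l}^{-2},\qquad c_i=K^2s_i/\sqrt{n_i}.$$

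At stage $i$, first take $k_i$ so large that $n_i>n_{i-1}$ and

$$\sqrt{n_i}\min_{j\in\mathcal J_i}\sigma_j\ge i|\mathcal J_i|,\qquad c_i+\sigma_{k_i+1}\le2^{-i}/\sqrt{n_{i-1}}.$$

Then take $j_i$ so large that $\sigma_{j_i}\le2^{-i}/\sqrt{n_i}$.

Let $\mathcal G$ consist of the measures $G_0+\sum_jt_jh_j$ with

$$\sum_{j\notin\mathcal J}t_j^2\le1,\qquad\sum_{j\in\mathcal J}t_j^2\le1,\qquad\Big(\sum_{j\in\text{block }i}\frac{\sigma_j^2t_j^2}{\sigma_{k_i+m}^2}\Big)^{1/2}\le t_{j_i}+K^{-3}\quad\text{for all }i.$$

This set is bounded and convex, and $G_0\in\mathcal G_\varepsilon$ for $\varepsilon=K^{-3}/(1+\Gamma)$. Regard the $t_j$ as the coordinates of $G-G(I)G_0$, and define the continuous linear map

$$\theta(G)=\Big(t_1-\sum_ic_it_{j_i},\ t_2,\dots,t_d\Big).$$

Let $n=n_i$, $z_j=\sqrt n\sigma_jt_j$ and $Z_j=Z(g_j)$. By Lemma 5.1 we may replace $\Lambda$ by $Q=\sum_j(2Z_jz_j-z_j^2)$. The coordinates outside $\mathcal J$ cancel in the likelihood ratio. Those in $\mathcal J$ with $j\ge j_i$ contribute $o_p(1)$. Write $z_*$ and $Z_*$ for the vectors of block $i$.

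In the unconstrained maximum we may take $z_j=Z_j$ on $\mathcal J_i$, since then $\sum_{\mathcal J_i}t_j^2=o_p(1)$. Taking also $t_{j_i}=1/2$ makes every $z_*$ with $|z_*|\le K/2$ feasible.

Under the constraint $\theta(G)=\theta(G_0)=0$ we have $z_2=\dots=z_d=0$ and

$$v:=\frac1{s_i}\Big(\frac{z_1}{\sigma_1}-\sum_{l<i}\frac{c_lz_{j_l}}{\sigma_{j_l}}\Big)=K^2t_{j_i}+o(1).$$

So $(v,z_*)$ is within $o(1)$ of the cone $\mathcal C_K=\{|z_*|\le v/K+K^{-2}\}$. The coefficients defining $v$ form a unit vector. Let $Z_v$ be the same combination of the $Z_j$. Then

$$l(0)\ge\sum_{j=2}^dZ_j^2+\operatorname{dist}^2((Z_v,Z_*),\mathcal C_K)-(|Z_*|-K/2)_+^2-o_p(1).$$

By Lemma 5.1(b), the $d+m$ variables on the right are asymptotically independent and standard normal. As $K\to\infty$, the limit of the right side converges pointwise to

$$\sum_{j=2}^dZ_j^2+|Z_*|^2+\min(Z_v,0)^2,$$

which has the law of $\bar\chi_{d+m-1}^2$. Take $m=1$ for (a) and $m$ large for (b), and then take $K$ large. □

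**Proof of Theorem 5:** Use the notation of the proof of Theorem 1, with $g$ a unit vector spanning $V$. For every mass-zero $h$,

$$|\theta(h)|\le m_n\max(\|h\|,\|A_nh\|_0).$$

If $l(\tau)\le t$, then $\tau=\theta(G_0+h)$ for some $h\in\mathcal H$ with $\Lambda(h)\ge\sup_{\mathcal H}\Lambda-t-1$. Lemmas 5.1 and 5.4 give

$$\|\xi+\zeta e-\tilde Ah\|_0^2\le\zeta^2+t+1+o_p(1).$$

So $\|h-J\xi\|$ and $\|A_n(h-J\xi)\|_0$ are $O_p(1)$ uniformly in such $h$, and $\theta(h-J\xi)=O_p(m_n)$. Also $\theta(J\xi)=\langle\xi,g\rangle\theta(Jg)=O_p(m_n)$. This proves (a).

For (b), take $h\in B$ with $\|A_nh\|_0\le1$ and $|\theta(h)|\ge m_n/2$. For $c\le\varepsilon/2$, the measure $G_1=G_0+ch$ lies in $\mathcal G_{\varepsilon/2}$. The chi-square divergence between the laws of the two samples is at most $e^{c^2}-1$. Under $G_0$, the interval therefore contains both $\theta(G_0)$ and $\theta(G_1)$ with probability at least $1-2\alpha-(e^{c^2}-1)^{1/2}-o(1)$. This is positive for small $c$.

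In (c), the order of $m_n$ follows from Lemma 5.6. For the lower bound, take $h_*$ supported where $f_X\ge f_X(x)/2$. Then $G_0+ch_*\in\mathcal F$ for a small $c$ depending on $G_0$, and the same two-point argument applies. □
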